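# A Short Proof of the Finite Perturbation Theorem for Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferris and Mangasarian characterized the solutions of a differentiable convex program over a polyhedron that stay optimal when any sufficiently small positive multiple of a given convex function is added to the objective. We give a short, self-contained proof. The same argument yields their sufficient conditions for differentiable convex constraints under a constraint qualification, and for nondifferentiable objectives when the tangent cone is polyhedral. Its main step uses only convexity along a segment and a count of active constraints. The perturbation must be finite and convex, but need not be differentiable or strongly convex.

**Key words.** Finite perturbation, exact regularization, active constraints, convex programming

**Abbreviated title.** A Short Proof of Finite Perturbation

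## 1 Introduction

Our purpose is to simplify the proof of the finite perturbation theorem of Ferris and Mangasarian [2]. For a differentiable convex objective on a polyhedron, this theorem says that a solution survives all small additions of a convex function exactly when it minimizes that function over the solution set of the linearized program. The difficult half is sufficiency, where a single threshold for the perturbation parameter must serve for every feasible point.

The proofs known to us obtain the threshold from a substantial theorem on linear inequalities. In [2] it comes from the perturbation theorem of Mangasarian and Meyer [10]. The closest later work, and the shortest route we know, is that of Friedlander and Tseng [4], who reduce the question to the existence of a Lagrange multiplier. The difficulty then passes to the multiplier theorem for linear constraints, which is usually derived from Farkas' lemma or polyhedral separation. For quadratic perturbations of linear programs, [1, Appendix A] uses vertices and extreme rays, and [5] uses the vertices of a polytope. One can also start from a weak sharp minimum, as in [12, Appendix E], which for a linear program is supplied by Hoffman's bound [7].

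The proof below needs none of these results. We fix at most one test point for each set of active constraints, and show that any counterexample can be moved toward a test point to give a counterexample with more active constraints. The ingredients are classical. Moving until a further constraint becomes active is the usual way of reaching a vertex (see [3]), and the extremal choice is that of the standard proof of Carathéodory's theorem. Taking a convex combination with a Slater point is familiar from exact penalty theory (see [8]). We have not seen them combined in this way, with test points that lie outside the feasible cone.

Section 2 proves the main lemma and deduces Theorems 3–5 of [2], together with the necessary condition. Section 3 deduces the nondifferentiable results, Theorems 8 and 11 of [2]. These numbers refer to the technical report.

Throughout, $f,\theta:\mathbb R^n\to\mathbb R$ are convex, $S\subseteq\mathbb R^n$ is convex, and the program

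$$\underset{x\in S}{\text{minimize}}\quad f(x) \tag{1}$$

has a nonempty solution set $\bar S$. The **finite perturbation property** holds at $\bar x$ if, for some $\bar\epsilon>0$,

$$\bar x\in\operatorname*{argmin}_{x\in S}\ f(x)+\epsilon\theta(x)\qquad\forall\epsilon\in(0,\bar\epsilon]. \tag{2}$$

If $\theta$ is strictly convex, each problem below whose objective is $\theta$ or $f+\epsilon\theta$ has at most one solution. Every "$\in\operatorname{argmin}$" for these problems then becomes "$=\operatorname{argmin}$", which is the form stated in [2] for strongly convex $\theta$.

Our notation follows [2]. A polyhedron is the solution set of finitely many weak linear inequalities. For $x\in S$, the normal and tangent cones are

$$N(x\mid S):=\{u\mid\langle u,y-x\rangle\le0\ \ \forall y\in S\},\qquad T(x\mid S):=\{d\mid\langle u,d\rangle\le0\ \ \forall u\in N(x\mid S)\}.$$

The subdifferential $\partial f(x)$ consists of the $v$ with $f(y)\ge f(x)+\langle v,y-x\rangle$ for all $y$. For differentiable $f$, differentiation along segments gives $\partial f(x)=\{\nabla f(x)\}$, and $-\nabla f(x)\in N(x\mid S)$ when $x\in\bar S$.

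## 2 Finite perturbation of differentiable programs

All the sufficiency results are special cases of the first lemma, which itself requires no differentiability.

**Lemma 1** *Let $P\supseteq S$ be a polyhedron, let $\bar x\in S$, and let $v\in\partial f(\bar x)$ satisfy $\langle v,x-\bar x\rangle\ge0$ for all $x\in P$. If*

$$\bar x\in\operatorname{argmin}\{\theta(x)\mid\langle v,x-\bar x\rangle\le0,\ x\in P\},$$

*then (2) holds for some $\bar\epsilon>0$.*

**Proof** We may assume that $\bar x=0$ and $f(0)=\theta(0)=0$. Delete the inequalities of $P$ that are strict at $0$, leaving a cone $K=\{x\mid\langle a^i,x\rangle\le0,\ i=1,\dots,m\}\supseteq S$. If $x\in K$, then $tx\in P$ and $\theta(tx)\le t\theta(x)$ for small $t>0$. The hypotheses therefore give, for all $x\in K$,

$$\langle v,x\rangle\ge0,\qquad\text{and}\qquad\theta(x)\ge0\ \text{ if }\ \langle v,x\rangle=0. \tag{3}$$

For each $I\subseteq\{1,\dots,m\}$ for which the system

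$$\langle v,z\rangle<0,\qquad\langle a^i,z\rangle=0\quad(i\in I) \tag{4}$$

is solvable, fix one solution $z^I$. There are finitely many of these points. Hence there is $\bar\epsilon>0$ such that, for every $\epsilon\in(0,\bar\epsilon]$, they all lie in the convex set

$$C:=\{x\mid\langle v,x\rangle+\epsilon\theta(x)<0\}.$$

Fix such an $\epsilon$. Since $f(x)\ge\langle v,x\rangle$, it suffices to show that $C\cap K=\emptyset$.

Suppose not, and choose $x\in C\cap K$ whose active set $I:=\{i\mid\langle a^i,x\rangle=0\}$ is as large as possible. By (3), $\langle v,x\rangle>0$. Thus $-x$ solves (4), so $z^I$ is defined, and $z^I\notin K$ by (3). Let $y$ be the last point of $K$ on the segment from $x$ to $z^I$. Then $y\in C$ by convexity. The constraints in $I$ hold with equality on the whole segment, so the constraint that blocks the segment at $y$ is not among them. Hence $y\in C\cap K$ has a larger active set than $x$, a contradiction. ∎

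The next observation, due to Mangasarian [9], lets us change the point of linearization. We include its proof for completeness.

**Lemma 2** *If $\hat x,y\in\bar S$ and $v\in\partial f(\hat x)\cap-N(\hat x\mid S)$, then $\langle v,y-\hat x\rangle=0$ and $v\in\partial f(y)$.*

**Proof** We have $0\le\langle v,y-\hat x\rangle\le f(y)-f(\hat x)=0$. Hence $f(x)\ge f(\hat x)+\langle v,x-\hat x\rangle=f(y)+\langle v,x-y\rangle$ for all $x$. ∎

For differentiable $f$ and $\hat x,\bar x\in\bar S$, taking $v=\nabla f(\hat x)$ gives

$$\langle\nabla f(\hat x),x-\hat x\rangle=\langle\nabla f(\bar x),x-\bar x\rangle\qquad\forall x\in\mathbb R^n. \tag{5}$$

Necessity now follows from a difference quotient, with no constraint qualification.

**Theorem 3** *Let $f$ be differentiable and let (2) hold. Then $\bar x\in\operatorname{argmin}_{x\in\bar S}\theta(x)$ and, for every $\hat x\in\bar S$,*

$$\bar x\in\operatorname{argmin}\{\theta(x)\mid\langle\nabla f(\hat x),x-\hat x\rangle\le0,\ x\in S\}. \tag{6}$$

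**Proof** For $x\in S$ and $\epsilon\in(0,\bar\epsilon]$ we have

$$f(x)-f(\bar x)+\epsilon\,(\theta(x)-\theta(\bar x))\ge0.$$

Letting $\epsilon\downarrow0$ shows that $\bar x\in\bar S$. Taking $x\in\bar S$ then shows that $\bar x$ minimizes $\theta$ on $\bar S$. Next replace $x$ by $\bar x+t(x-\bar x)$, use the convexity of $\theta$, divide by $t$, and let $t\downarrow0$. This gives

$$\langle\nabla f(\bar x),x-\bar x\rangle+\epsilon\,(\theta(x)-\theta(\bar x))\ge0\qquad\forall x\in S,$$

which with (5) yields (6). ∎

The corresponding statement [2, Theorem 2] is printed with the hypothesis "for some $\epsilon>0$", although its proof uses all of (2). One value of $\epsilon$ is not enough. For $f(x)=x^2$, $\theta(x)=(x-1)^2$, $S=[-2,2]$ and $\epsilon=1$, the perturbed solution is $1/2$, while the problem in (6) has solution $1$.

For sufficiency, let $S=\{x\mid g(x)\le0\}$, where $g:\mathbb R^n\to\mathbb R^m$ has convex differentiable components, and put

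$$LS(\bar x):=\{x\mid g(\bar x)+\nabla g(\bar x)(x-\bar x)\le0\}.$$

We take the constraint qualification in the form $N(\bar x\mid S)\subseteq N(\bar x\mid LS(\bar x))$. This is Guignard's condition [6], the weakest of the customary ones.

**Theorem 4** *Let $f$ be differentiable, let $S$ be as just described, and let the constraint qualification hold at $\bar x\in\bar S$. If*

$$\bar x\in\operatorname{argmin}\{\theta(x)\mid\langle\nabla f(\bar x),x-\bar x\rangle\le0,\ x\in LS(\bar x)\},$$

*then (2) holds for some $\bar\epsilon>0$.*

**Proof** The polyhedron $P=LS(\bar x)$ contains $S$ because $g$ is convex. Also $-\nabla f(\bar x)\in N(\bar x\mid S)\subseteq N(\bar x\mid P)$. Apply Lemma 1 with $v=\nabla f(\bar x)$. ∎

On a polyhedron the two conditions coincide, and we obtain the characterization [2, Theorem 4].

**Theorem 5** *Let $f$ be differentiable, let $S$ be a polyhedron, and let $\hat x$ be any point of $\bar S$. Then (2) holds for some $\bar\epsilon>0$ if and only if $\bar x\in\operatorname{argmin}_{x\in\bar S}\theta(x)$ and (6) holds.*

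**Proof** Necessity is Theorem 3. For sufficiency, (5) allows us to take $\hat x=\bar x$ in (6). Apply Lemma 1 with $P=S$ and $v=\nabla f(\bar x)$. ∎

The choice $\theta(x)=\frac12\|x-x^0\|^2$ gives the criterion of [2, Theorem 5] for the proximal point algorithm to terminate in one step.

**Corollary 6** *Let $f$, $S$ and $\hat x$ be as in Theorem 5, and let $x^0\in\mathbb R^n$. Then $\bar x$ minimizes $f(x)+\frac\epsilon2\|x-x^0\|^2$ on $S$ for all sufficiently small $\epsilon>0$ if and only if $\bar x$ is the projection of $x^0$ both onto $\bar S$ and onto $\{x\in S\mid\langle\nabla f(\hat x),x-\hat x\rangle\le0\}$.*

## 3 Finite perturbation of nondifferentiable programs

We now allow $f$ to be nondifferentiable. The necessary condition asserts that a certain subgradient exists. For this we use the standard optimality condition [11, Theorems 23.8 and 27.4]: if $f,\theta$ are finite convex functions, $S$ is convex and $\epsilon\ge0$, then $\bar x\in S$ minimizes $f+\epsilon\theta$ on $S$ if and only if

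$$0\in\partial f(\bar x)+\epsilon\,\partial\theta(\bar x)+N(\bar x\mid S). \tag{7}$$

This is the only outside result we use, and no sufficiency proof depends on it. The next argument is essentially that of [2, Theorem 8], written as a single inequality.

**Theorem 7** *If $\bar x$ minimizes $f+\epsilon\theta$ on $S$ for some $\epsilon>0$, then there is $v\in\partial f(\bar x)$ such that*

$$\bar x\in\operatorname{argmin}\{\theta(x)\mid\langle v,x-\bar x\rangle\le0,\ x\in\bar x+T(\bar x\mid S)\}. \tag{8}$$

**Proof** By (7), there are $v\in\partial f(\bar x)$ and $w\in\partial\theta(\bar x)$ with $-(v+\epsilon w)\in N(\bar x\mid S)$. Every $x$ feasible in (8) then satisfies

$$\epsilon\,(\theta(x)-\theta(\bar x))\ge\epsilon\langle w,x-\bar x\rangle\ge-\langle v,x-\bar x\rangle\ge0.$$

∎

The sufficient condition [2, Theorem 11] is another instance of Lemma 1.

**Theorem 8** *Let $\bar x\in\bar S$ and let $T(\bar x\mid S)$ be polyhedral. If (8) holds for some $v\in\partial f(\bar x)\cap-N(\bar x\mid S)$, then (2) holds for some $\bar\epsilon>0$.*

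**Proof** Put $P=\bar x+T(\bar x\mid S)$. The definitions of the normal and tangent cones give $S\subseteq P$ and $\langle v,x-\bar x\rangle\ge0$ for all $x\in P$. Apply Lemma 1. ∎

In [2], $v$ is also required to lie in the effective subdifferential $\bigcap_{y\in\bar S}\partial f(y)$. By Lemma 2, every $v\in\partial f(\bar x)\cap-N(\bar x\mid S)$ does so, and such vectors exist by (7) with $\epsilon=0$. Theorem 8 therefore contains the whole of that result.

As in [2], no equivalence is asserted in this section. For $f(x)=|x|$, $\theta(x)=(x-1)^2$ and $S=\mathbb R$, property (2) holds at $\bar x=0$ with $\bar\epsilon=1/2$, but (8) fails for $v=0$, the only vector that Theorem 8 admits.
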